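# The Efficiency of Resampled Belief Models in Optimal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Powell choose expensive experiments by maximizing the entropy lost by L candidate parameters, which are resampled as data arrive. They prove that this finds the true parameter. We determine how efficiently it does so, for single-index models with d parameters and an unlimited pool of candidates. The worst-case asymptotic D-efficiency is (4+o(1))(ln d)/d **for every L ≥ 2**, whereas exact entropy minimization is fully efficient. If all candidates are redrawn at every step and weighted as in the original method, the worst-case efficiency jumps from Θ((ln d)/d) to 1−o(1) as ln L crosses (d/4)ln(4/e). If they are redrawn and weighted equally, it is (1+o(1))L/(√L+√d)² for L ≫ ln d.

## 1. Introduction

An experimenter knows a response function f(x;θ) up to a parameter θ ∈ ℝᵈ and can measure it, with noise, at finitely many alternatives x. Measurements are costly, so each should be as informative as possible. The exact value of a measurement is hard to compute, and one therefore evaluates it on a few candidate parameters. We ask how many measurements this shortcut can waste.

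Choosing experiments by expected entropy loss goes back to Lindley [12]. In linear models the greedy rule is Wynn's algorithm [17], which converges to a D-optimal design. Paninski [14] and Kujala [11] studied smooth nonlinear models, and Kujala proved asymptotic D-optimality of the greedy rule under regularity conditions. Mussmann [13] recently bounded the finite-budget approximation ratio of myopic design for Bayesian linear regression. These results concern scores computed from the full posterior.

The knowledge gradient [8] was adapted to a fixed set of candidates by Chen et al. [5]. Selecting queries by disagreement among posterior draws is an older idea [15]. He and Powell [10] introduced the entropy score KGDP-H and a resampling procedure that keeps probable candidates, replaces the others, and weights all of them by likelihood. They prove consistency when the truth lies in a finite pool, and give no rate. We know of no earlier determination of the efficiency of this procedure.

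Our contributions are these.

- We identify the long-run behavior of the procedure. All candidates but one merge on the scale of the posterior, so L candidates act like two (Theorem 4.5).
- We construct an example in which it needs (1−o(1))d/(4 ln d) times as many measurements as a fixed design. No model in our class is asymptotically worse (Theorem 5.3). Its consistency therefore cannot be strengthened to efficiency by any tuning.
- We locate the exponential number of candidates needed when only the retention of candidates is dropped (Theorem 6.2). When the likelihood weights are dropped too, L ≫ d suffices (Theorem 6.3).

The degeneracy of weights behind Theorem 6.2 is familiar from the random energy model [6] and particle filters [2]. Its threshold is the importance sampling threshold of Chatterjee and Diaconis [4]. What we add is its effect on the design.

Sections 2 and 3 define the model and the resampling schemes. Section 4 describes their limits. Sections 5 and 6 compute their efficiencies, and Section 7 concludes. Full proofs of the lemmas and of Theorem 4.5 are in the Appendix.

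## 2. Knowledge Gradient with a Sampled Belief

### 2.1 The model

Measuring xⁿ in the finite set 𝒳 returns ŷⁿ⁺¹ = f(xⁿ;θ\*) + Wⁿ⁺¹, with independent standard normal errors. Throughout, a *model* has the form

$$f(x;\theta)=g_x(u_x^\top\theta),\qquad \theta\in\Theta .$$

The vectors u_x are nonzero and span ℝᵈ. Each g_x is C² on ℝ, with g_x′ between two positive constants and g_x″ bounded. The set Θ is compact and convex, with θ\* in its interior. The prior has a continuous positive density on Θ. Since Θ is compact, this includes linear, logistic and exponential responses.

Put a_x = ∇_θ f(x;θ\*) and define

$$V_n=I+\sum_{t<n}a_{x^t}a_{x^t}^\top,\qquad 
\Phi^*=\max_{\pi}\det\Big(\sum_x\pi_xa_xa_x^\top\Big)^{1/d},\qquad 
\mathrm{eff}_n=\frac{\det(V_n)^{1/d}}{n\,\Phi^*},$$

where π ranges over distributions on 𝒳. This is the usual D-efficiency. A policy of efficiency e needs 1/e times the optimal budget to reach a confidence ellipsoid of a given volume.

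### 2.2 The policy

Given candidates θ₁,…,θ_L with probabilities p₁,…,p_L, let ν(x) be the expected decrease in the entropy of p after measuring x. KGDP-H measures a maximizer of ν, with arbitrary tie-breaking. All our results also hold for the Max-Var policy of [10], which maximizes Var_p f(x;θ).

## 3. Three Resampling Schemes

Define the *energy* E_n(θ) as ½Σ_{t<n}(ŷᵗ⁺¹ − f(xᵗ;θ))² minus its minimum over Θ. The likelihood is proportional to exp(−E_n). Let θ̂_n be a point of energy zero.

In [10], a large pool of K parameters is fixed in advance. New candidates are drawn, with likelihood weights, from its R best-fitting members. We use the version in which the pool is an unlimited sample from the prior and R/K = ρ ∈ (0,1]. Thus a *fresh draw* is an independent draw from the posterior, conditioned on the smallest sublevel set of E_n with prior mass at least ρ.

Fix L ≥ 2 and start from L independent prior draws. We compare three schemes.

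**Scheme I (retention).** Use p_i ∝ exp(−E_n(θ_i)), and fix ε ∈ (0,1/L) and an integer τ ≥ 1. A *pass* replaces every candidate with p_i ≤ ε by a fresh draw. If there is none, it replaces the least probable candidate. A pass occurs when the same set has been used for τ steps. Passes also occur, repeatedly if necessary, while more than L/2 candidates have p_i < ε.

This is the procedure of [10, Section 3.4] with one forced replacement. He and Powell suggest one or two, and their flowchart uses a slightly different test for repeating a pass.

**Scheme II (refresh).** Make L fresh draws at every step, and use p_i ∝ exp(−E_n(θ_i)).

**Scheme III (equal weights).** Make L fresh draws at every step, and use p_i = 1/L.

**Definition 3.1.** A scheme has *worst-case efficiency between α and β* in dimension d if liminf eff_n ≥ α almost surely in every model, and limsup eff_n ≤ β almost surely in some model.

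Asymptotic expressions for the worst-case efficiency refer to both bounds as d → ∞.

## 4. Convergence of the Resampled Policy

In this section the model and L are fixed, and n → ∞. We first compare the score with a variance.

**Lemma 4.1.** *If the values f(x;θ_i) lie in an interval of length ω, then*

$$\frac{\operatorname{Var}_pf(x;\theta)}{2+\omega^2/2}\le\nu(x)\le\frac{\operatorname{Var}_pf(x;\theta)}2 .$$

Let 𝒳_∞ be the set of alternatives measured infinitely often, and let 𝒰 = span{u_x : x ∈ 𝒳_∞}.

**Lemma 4.2.** *Under any policy the following hold almost surely, with constants that may depend on the run.*

*(a) For x ∈ 𝒳_∞ and H < ∞, we have sup{|f(x;θ) − f(x;θ\*)| : E_n(θ) ≤ H} → 0.*

*(b) For δ > 0, the probability that a fresh draw has E_n ≤ δ is eventually bounded away from zero. If 𝒰 ≠ ℝᵈ, then for some c > 0 the same holds for the event {E_n(θ) ≤ δ, |θ − θ′| ≥ c}, uniformly in θ′.*

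*(c) If 𝒰 = ℝᵈ, then V_n⁻¹ → 0 and θ̂_n → θ\*. In the coordinates z = V_n^{1/2}(θ − θ̂_n), we have E_n → |z|²/2 locally uniformly and E_n ≥ c|z|² − c′ for some c, c′ > 0. The law of a fresh draw z tends to N(0,I) in total variation.*

The next lemma is the effect of retention.

**Lemma 4.3.** *Under Scheme I and any policy, almost surely the following holds for every δ > 0. Outside a set of times of density zero, at least L−1 candidates have energy at most δ, both before and after any pass.*

*Sketch of proof.* Late in a run, many passes occur before the likelihood changes appreciably. The retained candidates are the best of all these draws.

**Lemma 4.4.** *Under KGDP-H and any of the three schemes, 𝒰 = ℝᵈ almost surely.*

Let z₁,…,z_L be independent N(0,I) vectors. We associate a random matrix C with each scheme. For Scheme I, take C = z₁z₁ᵀ. For the other two, take

$$C=\sum_ip_i(z_i-\bar z)(z_i-\bar z)^\top,\qquad \bar z=\sum_ip_iz_i,$$

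with p_i ∝ exp(−|z_i|²/2) in Scheme II and p_i = 1/L in Scheme III. Each law is invariant under orthogonal conjugation. Only the ray through C matters, so we rescale it freely.

Let Σ_t = V_t⁻¹/tr V_t⁻¹. Let Cov_t be the weighted covariance of the candidates used to choose xᵗ, and let C_t be V_t^{1/2}Cov_tV_t^{1/2} scaled to trace one.

**Theorem 4.5.** *Almost surely, every subsequential limit of the empirical distributions of (Σ_t, C_t, xᵗ), t < n, is the law of a triple (Σ, C, X) with these properties:*

1. *C has the law associated with the scheme and is independent of Σ.*
2. *X maximizes a_xᵀΣ^{1/2}CΣ^{1/2}a_x.*
3. *Σ is nonsingular. With G = a_XᵀΣa_X/det(Σ)^{1/d}, along the subsequence,*

$$\mathbb E\,G\le\liminf\frac{d\det(V_n)^{1/d}}n\le\lim\frac{\operatorname{tr}V_n}n=\mathbb E|a_X|^2. \tag{1}$$

## 5. Efficiency with Retention

Write λ(C) for the largest eigenvalue of C, and r(C) = tr C/λ(C) for its effective rank. The next two lemmas apply to all three schemes. Their o(1) terms depend only on d.

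**Lemma 5.1.** *In every model, almost surely,*

$$\liminf_n\mathrm{eff}_n\ge\frac1d\max\{\mathbb E\,r(C),\ (2-o(1))\ln d\}.$$

*Under Scheme I, the constant 2 can be replaced by 4.*

*Sketch of proof.* Under Scheme I, the selected vector is the gradient of a norm at a Gaussian point. That norm exceeds √((4−η)d ln d) with probability much larger than 1/d. Either it is typically almost that large, or its variance is large. Both cases force a large gradient.

**Lemma 5.2.** *Suppose that κ ≥ (ln d)/d and that, for a fixed unit vector w,*

$$\mathbb P\{w^\top Cw\ge\kappa\lambda(C)\}\le2d^{-2}. \tag{2}$$

*Then there is a linear model, depending only on d and κ, in which limsup eff_n ≤ (1+o(1))κ almost surely.*

The example is as follows. Set η = 1/ln d and f(x;θ) = xᵀθ, with any admissible Θ, prior and θ\*. There are two kinds of alternatives.

- The *short* alternatives form a finite set of unit vectors such that every unit vector v has (xᵀv)² ≥ 1−η for some short x.
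- The *long* alternatives are ℓe₁,…,ℓe_d, where ℓ² = (1−η)²/((1+√η)κ).

Cycling through the long alternatives gives information ℓ²I/d per measurement. However, some short alternative is always aligned with the main disagreement among the candidates, and the policy almost always prefers a short one.

**Theorem 5.3.** *Scheme I has worst-case efficiency (4+o(1))(ln d)/d, uniformly in L, ε, τ and ρ. One example serves for all their values.*

*Proof.* Lemma 5.1 gives the guarantee. For the example, wᵀCw/λ(C) is the square of one coordinate of a uniform unit vector. The spherical cap bound [1] says that this is at least κ with probability at most 2exp(−dκ/2). So (2) holds with κ = 4(ln d)/d. ∎

The loss also appears in the total variance. The proof of Lemma 5.2 shows that tr V_n ≤ (1+o(1))n for large n. Hence tr V_n⁻¹ ≥ (1−o(1))d²/n, whereas cycling achieves d²/(ℓ²n).

## 6. Efficiency without Retention

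Scheme II uses the likelihood twice, once to draw a candidate and once to weight it. It thus performs importance sampling from N(0,I) to N(0,I/2). The divergence of the second law from the first is c\*d, where

$$c^*=\tfrac14\ln(4/e),\qquad e^{c^*}\approx1.1014 .$$

**Lemma 6.1.** *Fix δ > 0 and consider Scheme II.*

*(a) If ln L ≤ (c\*−δ)d, then for large d we have r(C) ≤ A_δ ln d with probability at least 1−d⁻². Here A_δ depends only on δ.*

*(b) If ln L ≥ (c\*+δ)d, then 𝔼 r(C) = (1−o(1))d.*

**Theorem 6.2.** *Fix δ > 0. Scheme II has worst-case efficiency Θ_δ((ln d)/d) if ln L ≤ (c\*−δ)d, and 1−o(1) if ln L ≥ (c\*+δ)d.*

*Proof.* Both guarantees follow from Lemmas 5.1 and 6.1(b). No policy has limsup eff_n > 1, so it remains to verify (2) below the threshold.

Given the spectrum of C, the ratio wᵀCw/λ(C) has the law of Σ_jμ_jζ_j²/|ζ|². Here ζ ∼ N(0,I), μ_j ∈ [0,1] and Σ_jμ_j = r(C). We have

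$$\mathbb E\exp\Big(\tfrac14\sum_j\mu_j\zeta_j^2\Big)=\prod_j(1-\mu_j/2)^{-1/2}\le e^{r(C)/2}.$$

So the numerator is below 2r(C) + 12 ln d except with probability d⁻³. The denominator is at least d/2 except with exponentially small probability. By Lemma 6.1(a), condition (2) holds with κ = (4A_δ+24)(ln d)/d. ∎

**Theorem 6.3.** *If L/ln d → ∞, Scheme III has worst-case efficiency (1+o(1))L/(√L+√d)².*

*Proof.* Up to scale, C = ZZᵀ for a d×(L−1) standard Gaussian matrix Z. We have ‖Z‖/(√L+√d) → 1 in probability. When L/d has a finite positive limit, this is Geman's theorem [9]. When L/d tends to 0 or ∞, use the bound 𝔼‖Z‖ ≤ √L+√d [16] and the norm of one column or row. Passing to subsequences covers every case.

Since ‖Z‖ is 1-Lipschitz, Gaussian concentration gives λ(C) = (1+o(1))(√L+√d)² with probability 1−O(d⁻³). Also wᵀCw and tr C are chi-squared with L−1 and d(L−1) degrees of freedom. As L/ln d → ∞, they equal (1+o(1))L and (1+o(1))dL with probability 1−O(d⁻³). Now apply Lemmas 5.1 and 5.2. ∎

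## 7. Conclusion

The resampling procedure of He and Powell learns at the parametric rate, but its worst-case efficiency is (4+o(1))(ln d)/d however many candidates it uses. Retention and likelihood weighting each cause a loss of this order, the latter until L is exponential in d. Without both, the efficiency tends to one as soon as L/d → ∞.

The results have limits. The pool is unlimited, and n tends to infinity before d does. The merging in Lemma 4.3 can be extremely slow, so nothing here contradicts the small-budget experiments in [10]. The example uses (ln d)^{O(d)} alternatives. We have not treated models outside the single-index class, or the opportunity cost of KGDP-f.

## Appendix (Proofs)

### Proof of Lemma 4.1

Let m_i = f(x;θ_i), with weighted mean m̄, and let P = Σp_iN(m_i,1). Then ν(x) = Σp_i KL(N(m_i,1) ‖ P). Replacing P by N(m̄,1) can only increase this sum, which gives the upper bound.

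Hoeffding's lemma gives ln 𝔼_P exp(t(y−m̄)) ≤ t²(1+ω²/4)/2. By the variational formula for relative entropy, the i-th divergence is at least t(m_i−m̄) − t²(1+ω²/4)/2. Maximize over t and average over i. ∎

### Proof of Lemma 4.2

Let N_x and ȳ_x be the number and mean of the measurements at x. By the strong law, ȳ_x → f(x;θ\*) for x ∈ 𝒳_∞. For large n, up to an additive constant, E_n = Q_n + F, where

$$Q_n(\theta)=\tfrac12\sum_{x\in\mathcal X_\infty}N_x\big(g_x(u_x^\top\theta)-\bar y_x\big)^2$$

and F is a fixed continuous function coming from the other measurements.

Let θ̃_n minimize Q_n on θ\*+𝒰. Put t_x = u_xᵀθ̃_n and r_x = g_x(t_x) − ȳ_x. Stationarity gives ΣN_x r_x g_x′(t_x)u_x = 0. By the mean value theorem, these are weighted least squares equations, with positive weights, for the responses g_x⁻¹(ȳ_x). Those responses tend to u_xᵀθ\*.

A weighted least squares solution of a system of full column rank is a convex combination of the solutions of its nonsingular square subsystems [3]. Applying this in 𝒰 gives θ̃_n → θ\*, and hence r_x → 0.

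Write θ = θ̃_n + w + v with w ∈ 𝒰 and v ⊥ 𝒰. Stationarity cancels the linear terms in

$$Q_n(\theta)-Q_n(\tilde\theta_n)=\sum_{x\in\mathcal X_\infty}N_x\Big[\tfrac12\big(g_x(t_x+u_x^\top w)-g_x(t_x)\big)^2+r_x\,O\big((u_x^\top w)^2\big)\Big].$$

Let A_n = Σ_{x∈𝒳_∞}N_x a_xa_xᵀ, whose eigenvalues on 𝒰 tend to infinity, and put z = A_n^{1/2}w. Comparing term by term, the display is at least c|z|² for large n. It tends to |z|²/2 uniformly for bounded z.

Let Θ₀ = {v ⊥ 𝒰 : θ\*+v ∈ Θ}. By convexity, θ\*+v is interior to Θ whenever v is relatively interior to Θ₀. It follows that, uniformly for θ ∈ Θ with z bounded,

$$E_n(\theta)=\tfrac12|z|^2+F(\theta^*+v)-\min_{v'\in\Theta_0}F(\theta^*+v')+o(1).$$

Also E_n ≥ c|z|² − c′ on all of Θ. Thus w → 0 uniformly on {E_n ≤ H}, which proves (a).

Since 𝒰 ≠ {0}, the prior mass of {E_n ≤ H} tends to zero. So the cutoff level in the definition of a fresh draw tends to infinity. By dominated convergence, the law of (z,v) converges in total variation. In the limit, z is standard normal on 𝒰, and v is independent of z with a bounded positive density on Θ₀.

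This limit gives positive mass to limiting energies below δ. If 𝒰 ≠ ℝᵈ, it gives uniformly small mass to small balls in v. This proves (b).

If 𝒰 = ℝᵈ, then V_n − A_n is eventually constant, and the z-coordinate of θ̂_n tends to zero. We may therefore replace A_n by V_n and θ̃_n by θ̂_n, which proves (c). ∎

### Proof of Lemma 4.3

It suffices to treat a fixed δ ≤ 1 with exp(−δ) > Lε. A candidate of energy at most δ then has p_i > ε. It can be removed only by a forced replacement, as the candidate of highest energy. This has two consequences.

First, repeated passes terminate almost surely. Each has a fixed positive chance of adding such a candidate, and repetitions never remove one.

Second, suppose j ≤ L−1 candidates have energy at most s ≤ δ before a pass. Then at least j candidates of energy at most s survive it. If a new draw also has energy at most s, there are at least j+1 afterwards.

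Now consider a measurement at a late time t, and a point θ with E_t(θ) ≤ 1. Since E_t(θ̂_{t+1}) ≥ 0, Lemma 4.2(a) gives

$$E_{t+1}(\theta)-E_t(\theta)\le\tfrac12\big(\hat y^{t+1}-f(x^t;\theta)\big)^2-\tfrac12\big(\hat y^{t+1}-f(x^t;\hat\theta_{t+1})\big)^2\le o(1)\,(1+|W^{t+1}|). \tag{3}$$

Divide time into windows of τ steps. Each contains a pass. Generate the energy of the first draw in each window by inverse transform from an independent uniform variable. By Lemma 4.2(b), there is a rational γ > 0 such that, in late windows, this energy is at most δ/2 whenever the uniform variable is at most γ.

Group the windows into blocks of T. Call a block *good* if at least L−1 of its uniform variables are at most γ, and all errors in it and the next block have absolute value at most H. The strong law applies simultaneously to all rational γ and all integers T and H. It shows that the density of good blocks is arbitrarily near one when T, and then H, are large.

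Over a late good block and its successor, the increases in (3) total at most δ/2. So the good block accumulates L−1 candidates of energy at most δ. At least that many remain throughout its successor. ∎

### Proof of Lemma 4.4

Suppose 𝒰 ≠ ℝᵈ, and take δ as in the preceding proof. At infinitely many resampling times, the following event has conditional probability bounded away from zero: after resampling, all L candidates have energy at most δ, and two are at distance at least c. This follows from Lemma 4.2(b), together with Lemma 4.3 for Scheme I.

On this event every p_i is at least exp(−δ)/L. The u_x span ℝᵈ and the g_x′ are bounded below, so some alternative has variance bounded away from zero. By Lemma 4.1, so is its score. By Lemma 4.2(a), the variances and scores on 𝒳_∞ tend to zero. At late times the event therefore forces a measurement outside 𝒳_∞.

Let J bound the total number of measurements outside 𝒳_∞ on this run. The events "the next alternative has been measured at most J times" then have a divergent sum of conditional probabilities. By the conditional Borel–Cantelli lemma, applied for every integer J, they occur infinitely often. This is impossible because 𝒳 is finite. ∎

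### Proof of Theorem 4.5

By Lemma 4.4, Lemma 4.2(c) applies. In particular,

$$V_t^{-1/2}V_{t+j}V_t^{-1/2}\to I\quad\text{for fixed }j .$$

It follows that Σ_{t+j} − Σ_t → 0. Also V_{t+j}^{1/2}V_t^{-1/2} → I. Indeed, these matrices have positive eigenvalues and all their limit points are orthogonal.

*Property 1.* In Schemes II and III, Lemma 4.2(c) shows that the conditional law of C_t, given the history before the draws, converges weakly to the stated law. That history determines Σ_t. Apply the martingale strong law to a countable dense family of continuous functions of (Σ_t,C_t).

In Scheme I, fix a small δ. By Lemma 4.3, all but o(n) resampling times before n replace exactly one candidate, retain L−1 candidates of energy at most δ, and are followed by exactly τ uses of the new set. The retained candidates have squared standardized norm at most 2δ+o(1).

Let z be the standardized new draw. Except on a set of times whose upper density tends to zero as H → ∞, we have 1/H ≤ |z| ≤ H, and the next τ errors are bounded by H. The probability p of the new candidate then stays away from 0 and 1 during these τ steps, uniformly for small δ.

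The standardized covariance during these steps is therefore p(1−p)zzᵀ + O_H(√δ) + o(1). Let δ → 0 and then H → ∞. The empirical law of (Σ_t,C_t) has the same limits as the one obtained by counting (Σ_t, zzᵀ/|z|²) τ times at each resampling time. The martingale argument applies to these pairs.

*Property 2.* In each scheme, the standardized candidates are bounded outside a set of times of arbitrarily small upper density. Along the remaining times, all candidates tend to θ\*. Apply the mean value theorem to the identity

$$\operatorname{Var}_p f(x;\theta)=\sum_{i<j}p_ip_j\big(f(x;\theta_i)-f(x;\theta_j)\big)^2 .$$

With Lemma 4.1, this gives 2ν(x) = (1+o(1))a_xᵀCov_t a_x. The matrix Cov_t is a positive multiple of Σ_t^{1/2}C_tΣ_t^{1/2}, so the maximizing property passes to the limit.

*Property 3.* Extend G(Σ,x) to singular Σ by setting it to ∞ if its numerator is positive and to 0 otherwise. This function is nonnegative and lower semicontinuous. Since det V_{t+1} = (1+a_{xᵗ}ᵀV_t⁻¹a_{xᵗ})det V_t,

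$$d\big(\det(V_{t+1})^{1/d}-\det(V_t)^{1/d}\big)=(1+o(1))\,G(\Sigma_t,x^t).$$

Summing and using the portmanteau theorem gives the first inequality in (1). The second is the arithmetic-geometric mean inequality, and the equality follows from the definition of V_n.

In particular G < ∞ almost surely. Some vector Σ^{1/2}a_x is nonzero, and rotation invariance makes its C-score positive almost surely. So a_XᵀΣa_X > 0, and Σ must be nonsingular. ∎

### Proof of Lemma 5.1

Take a subsequence realizing liminf eff_n along which the empirical laws converge. Condition on Σ and put

$$b_x=\frac{\Sigma^{1/2}a_x}{\big(\Phi^*\det(\Sigma)^{1/d}\big)^{1/2}} .$$

An optimal design gives a matrix M = Σ_xπ_x b_xb_xᵀ of determinant one. Also G = Φ\*|b_X|². By (1), liminf eff_n ≥ 𝔼|b_X|²/d. We bound this expectation uniformly in Σ.

*Effective rank.* We have λ(C)|b_X|² ≥ b_XᵀCb_X ≥ tr(CM). Rotation invariance gives 𝔼[C/λ(C)] = (𝔼r(C)/d)I. Since tr M ≥ d, it follows that 𝔼|b_X|² ≥ 𝔼r(C).

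*A tail estimate.* Let h(z) = max_x|b_xᵀz|, with z ∼ N(0,I). We claim that, for fixed γ,

$$\mathbb P\{h(z)^2>\gamma d\ln d\}\ge
\begin{cases}1-o(1),&0<\gamma<2,\\ d^{\,1-\gamma/2-o(1)},&2<\gamma<4.\end{cases} \tag{4}$$

If some |b_x|² ≥ d³, that vector alone proves (4). Otherwise every eigenvalue of M is at most d³, and we select vectors as in Dvoretzky and Rogers [7].

Put J = ⌊d/ln²d⌋. For an orthogonal projection P of rank d−j with j < J, the trace tr(PM) is at least the sum of the d−j smallest eigenvalues of M. Their product is at least d^{−3j}. Hence

$$\max_x|Pb_x|^2\ge\operatorname{tr}(PM)\ge(d-j)\,d^{-3j/(d-j)}=(1-o(1))d .$$

We can therefore choose J of the b_x, each at squared distance at least (1−o(1))d from the span of its predecessors. Each inner product with z, given the earlier ones, is normal with at least this variance. A normal variable of given variance is most likely to lie in a symmetric interval when its mean is zero. Thus

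$$\mathbb P\{h(z)^2\le\gamma d\ln d\}\le\big(1-d^{-\gamma/2-o(1)}\big)^J,$$

which gives (4).

*The constant 2.* Let v be a uniformly chosen unit top eigenvector of C. It is uniform on the sphere, and C ⪰ λ(C)vvᵀ. Therefore |b_X|² ≥ h(v)². Write v = z/|z|, and use (4) with γ near 2 and |z|²/d → 1. This gives 𝔼|b_X|² ≥ (2−o(1))ln d.

*The constant 4.* Let C = zzᵀ. Then b_X = ±∇h(z) almost surely. Fix 2 < γ′ < γ < 4 and η > 0.

If ℙ{h² ≤ γ′d ln d} < η, the bound |b_X|² ≥ h(z)²/|z|² gives 𝔼|b_X|² ≥ (1−η−o(1))γ′ ln d.

Otherwise use the Gaussian Poincaré inequality, 𝔼|∇h|² ≥ Var h. The variance is half the mean squared difference of two independent copies, so (4) gives

$$\mathbb E|b_X|^2\ge\eta\,d^{\,1-\gamma/2-o(1)}\big(\sqrt\gamma-\sqrt{\gamma'}\big)^2d\ln d .$$

This exceeds 4 ln d for large d, because γ < 4. Let γ′ → 4 and η → 0. ∎

### Proof of Lemma 5.2

Use the example of Section 5, in which a_x = x and Φ\* ≥ ℓ²/d. Take any limit triple from Theorem 4.5. Rescale Σ to determinant one, so that G = XᵀΣX.

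Let v be a uniform top eigenvector of C as above. Computing the volume of {y : yᵀΣy ≤ 1} in polar coordinates gives 𝔼[(vᵀΣv)^{−d/2} | Σ] = 1. By Markov's inequality,

$$\mathbb P\{v^\top\Sigma v<1-\eta\}\le(1-\eta)^{d/2}.$$

Put w_i = Σ^{1/2}e_i/|Σ^{1/2}e_i|. Let 𝒢 be the event that vᵀΣv ≥ 1−η and w_iᵀCw_i < κλ(C) for every i. By independence and (2), ℙ(𝒢ᶜ) ≤ 3/d for large d.

On 𝒢, choose a short x nearly parallel to Σ^{1/2}v. Its score satisfies

$$x^\top\Sigma^{1/2}C\Sigma^{1/2}x\ge\lambda(C)\,(x^\top\Sigma^{1/2}v)^2\ge(1-\eta)^2\lambda(C).$$

The score of X is at least as large. There are three cases.

- On 𝒢 with X short, the score of X is at most λ(C)G. So G − |X|² ≥ −2η.
- On 𝒢 with X long, the score of X is at most κλ(C)G. So G ≥ (1+√η)ℓ², and G − |X|² ≥ √η ℓ².
- Off 𝒢, we have G − |X|² ≥ −max(1,ℓ²) ≥ −ηd, because κ ≥ (ln d)/d.

By (1), 𝔼[G − |X|²] ≤ 0. Hence √η ℓ² ℙ(𝒢, X long) ≤ 2η + 3η, and

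$$\mathbb E|X|^2\le1+5\sqrt\eta+3\eta\le1+8\sqrt\eta .$$

This holds for every limit triple, so limsup tr V_n/n ≤ 1+8√η. Since d·det(V_n)^{1/d} ≤ tr V_n,

$$\limsup_n\mathrm{eff}_n\le\frac{1+8\sqrt\eta}{\ell^2}=(1+o(1))\kappa .\qquad∎$$

### Proof of Lemma 6.1

*(a)* Order the points so that the energies E_i = |z_i|²/2 increase. Their directions remain independent and uniform. By the cap bound, |z₁−z₂|² ≥ E₂ except with exponentially small probability. Considering the variance along z₁−z₂ then gives

$$\lambda(C)\ge\frac{p_1p_2}{p_1+p_2}|z_1-z_2|^2\ge\frac{p_2E_2}2 .$$

Also tr C ≤ Σ_{i≥2}p_i|z_i−z₁|² ≤ 8Σ_{i≥2}p_iE_i. Using E_i/E₂ ≤ exp((E_i−E₂)/E₂), we get

$$r(C)\le16\sum_{i\ge2}\exp\big(-(1-1/E_2)(E_i-E_2)\big). \tag{5}$$

For s < 1, Chernoff's bound gives ℙ{|z|² ≤ sd} ≤ exp(−d·I(s)), where I(s) = (s−1−ln s)/2. Since I(1/2) = c\*, we can choose 1/2 < s₀ < s₁ < 1 with I(s₁) ≥ c\*−δ/2. All energies then exceed s₁d/2, except with probability exp(−δd/2).

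Let q(t) ∝ t^{d/2−1}e^{−t} be the density of one energy, and Q its distribution function. For t ≥ s₀d/2 we have (ln q)′ ≤ α, where α = 1/s₀−1 ∈ (0,1). So for t ≥ s₁d/2,

$$Q(t)\ge q(t)\int_0^{(s_1-s_0)d/2}e^{-\alpha y}\,dy,\qquad\text{and hence}\qquad(\ln Q)'(t)\le\alpha+o(1).$$

Fix β ∈ (1,1/α). For large d, the i-th term of (5) is at most (Q(E₂)/Q(E_i))^β.

The Q(E_i) are uniform order statistics. Their ratios therefore have the joint law of the ratios of the arrival times T_i of a unit Poisson process. Put Y = Σ_{i=3}^∞(T₂/T_i)^β. The exponential formula for Poisson processes gives

$$\mathbb E[e^Y\mid T_2]=\exp\int_{T_2}^\infty\big(e^{(T_2/t)^\beta}-1\big)\,dt\le\exp\frac{2T_2}{\beta-1}.$$

For large d, ℙ{T₂ > 4 ln d} ≤ d⁻³. Hence Y ≤ (3+8/(β−1))ln d except with probability 2d⁻³. The sum in (5) is at most 1+Y, which proves (a).

*(b)* We use the truncation argument of [4]. Let μ = N(0,I/2), whose density relative to N(0,I) is D(z) = 2^{d/2}exp(−|z|²/2). Put A = exp((c\*+δ/2)d). Splitting at D = A and applying Cauchy–Schwarz gives

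$$\mathbb E\Big|\frac1L\sum_iD(z_i)\varphi(z_i)-\int\varphi\,d\mu\Big|\le\|\varphi\|_{L^2(\mu)}\Big(\sqrt{A/L}+2\sqrt{\mu\{D>A\}}\Big).$$

The event {D > A} equals {|z|²/2 < d/4 − δd/2}. Under μ, |z|²/2 has mean d/4. Both terms in parentheses are thus exponentially small in d.

Apply the bound to the O(d²) monomials of degree at most two, and use Markov's inequality. With probability tending to one, every entry of C − I/2 is exponentially small. Hence r(C)/d → 1 in probability, and also in mean because r(C) ≤ d. ∎

## References

1. K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, 1997.
2. T. Bengtsson, P. Bickel and B. Li, Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems, *IMS Collections* 2, 2008.
3. A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.* 139, 1990.
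4. S. Chatterjee and P. Diaconis, The sample size required in importance sampling, *Ann. Appl. Probab.* 28, 2018.
5. S. Chen, K. Reyes, M. Gupta, M. McAlpine and W. Powell, Optimal learning in experimental design using the knowledge gradient policy with application to characterizing nanoemulsion stability, *SIAM/ASA J. Uncertain. Quantif.* 3, 2015.
6. B. Derrida, Random-energy model: an exactly solvable model of disordered systems, *Phys. Rev. B* 24, 1981.
7. A. Dvoretzky and C. Rogers, Absolute and unconditional convergence in normed linear spaces, *Proc. Natl. Acad. Sci. USA* 36, 1950.
8. P. Frazier, W. Powell and S. Dayanik, A knowledge-gradient policy for sequential information collection, *SIAM J. Control Optim.* 47, 2008.
9. S. Geman, A limit theorem for the norm of random matrices, *Ann. Probab.* 8, 1980.
10. X. He and W. Powell, Optimal learning for stochastic optimization with nonlinear parametric belief models, arXiv:1611.07161, 2016.
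11. J. Kujala, Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation, *Bernoulli* 22, 2016.
12. D. Lindley, On a measure of the information provided by an experiment, *Ann. Math. Statist.* 27, 1956.
13. S. Mussmann, The approximation ratio for the risk of myopic Bayesian active learning for linear regression, arXiv:2607.06642, 2026.
14. L. Paninski, Asymptotic theory of information-theoretic experimental design, *Neural Comput.* 17, 2005.
15. H. Seung, M. Opper and H. Sompolinsky, Query by committee, *COLT*, 1992.
16. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
17. H. Wynn, The sequential generation of D-optimum experimental designs, *Ann. Math. Statist.* 41, 1970.
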